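# Adversarial Risk without the Ground Truth: Examples, Attempts, and Tight Bounds for the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what an adversary must know about the ground truth in order to find misclassified instances, when instances are uniform over the $n$-dimensional hypercube. Diochnos, Mahloujifar and Mahmoody showed that if a classifier has error $0.01$, then most instances lie within $O(\sqrt n)$ bit flips of its error region. The known efficient algorithms for finding these flips query the ground truth adaptively. We consider instead an adversary who knows the classifier, holds $M$ random labeled examples, and submits $K$ perturbations of the test instance, at least one of which must be misclassified.

For $M\ge n$ and $K$ at least a large constant, we show that the number of flips needed to raise the risk from $0.01$ to $0.99$ on every problem is
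$$\Theta\Big(\sqrt n+\frac{n\log n}{\log M\cdot\log K}\Big).$$
Thus polynomial resources require $\Theta(n/\log n)$ flips. Reaching $O(\sqrt n)$ flips through one resource alone costs $\exp(\tilde\Theta(\sqrt n))$, but the least possible value of $M+K$ is only $\exp(\Theta(n^{1/4}\sqrt{\log n}))$.

At budget $\Theta(\sqrt n)$ there is a threshold. If $\log M\cdot\log K=o(\sqrt n\log n)$, the adversary cannot guarantee any constant increase of the risk. If the product is $\omega(\sqrt n\log n)$, with $M$ superpolynomial and $K\to\infty$, it attains the isoperimetric bound with its exact constant. The threshold is unchanged when the examples are replaced by $M$ arbitrary bits of advice about the ground truth.

## 1 Introduction

Accurate classifiers can often be made to err by small changes to their inputs [SZS+14]. One explanation is geometric: in high dimension, every set of constant probability is close to almost every point, and this applies to the set on which a classifier errs [GMF+18, DMM18, MDM19].

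Diochnos, Mahloujifar and Mahmoody [DMM18] developed this explanation for the hypercube. Let $h$ be a hypothesis, $c$ the ground truth, and $x'$ a perturbation of a test instance $x$. They compared three notions of success: *prediction change* ($h(x')\ne h(x)$), *corrupted instance* ($h(x')\neq c(x)$), and *error region* ($h(x')\neq c(x')$). Only the last guarantees a misclassification. For this notion they proved that, for large $n$, a budget of $1.17\sqrt n$ flips raises a risk of $0.01$ to $0.5$, and $2.34\sqrt n$ flips raise it to $0.99$.

**Our general goal.** The three notions also differ in what they require the adversary to know. Someone who knows $h$ and the label $c(x)$ can recognize a success of the first two kinds. A success of the third kind depends on the true label of a new point. Access to the ground truth is listed in [DMM18, Section 2.2] as one aspect of an attack model, and the bounds there assume full access. We ask:

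> *How much of the error-region bound can be achieved by an adversary who, like the learner, knows the ground truth only through labeled examples?*

**Studying repeated attempts.** With a single attempt the question has a dull answer. If the errors are scattered independently at random, the examples say nothing about the errors near $x$. Yet such a classifier is hardly robust, since a few hundred random perturbations will find an error. We therefore allow $K$ attempts. Attempts alone are also weak, since they are a poor way to find a Hamming ball with an unknown center. That center, however, is easily learned from examples. The question is what happens for error regions between these two extremes.

**Related previous work.** Mahloujifar and Mahmoody [MM19] and Etesami, Mahloujifar and Mahmoody [EMM20] gave polynomial-time attacks on product distributions, the latter with the optimal order of perturbation. Beigi et al. [BEMN25] extended this to algorithmic optimal transport. These attacks use a membership oracle for the target set, which here means an oracle for $c$.

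The closest result to ours is in [EMM20, Section 6]. It gives exponential lower bounds for non-adaptive algorithms and for algorithms that query only near $x$. In our terms this concerns adversaries without examples. To our knowledge, the tradeoff between examples and attempts has not been studied.

Głuch and Urbanke [GU21] consider the complementary setting, in which the adversary knows $c$ and has limited access to $h$; see also [APU20]. Garg et al. [GJMM20] limit adversaries through computational hardness, whereas our lower bounds hold for unbounded running time.

**Discussion.** Like the isoperimetric bound, our results concern guarantees that hold for every classification problem over the uniform distribution. The lower bounds do not say that any particular classifier is safe. For images, an adversary often knows in advance that a small perturbation preserves the true label. Our results measure the cost of an attack that cannot rely on such knowledge.

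### 1.1 Our Contribution and Results

**An attack that combines examples and attempts.** In Section 3 we give an attack with three steps. It learns a smoothed version of the error region, moves $x$ into it with $O(\sqrt n)$ flips, and submits $K$ noisy copies of the resulting point.

The examples reveal the error region only at noise scale about $t=\log n/\log M$, so the obvious last step would cost $tn$ flips. Our main lemma (Lemma 3.3) shows that noise of rate about $t/\log K$ suffices, for every error region. This is why the two logarithms multiply.

**Matching inherent bounds.** In Section 4 we show that no adversary does better. The hard error regions are superlevel sets of a random polynomial of degree $\Theta(\log M/\log n)$. Together the two sections give the tradeoff (Corollary 4.3) and the threshold (Corollary 4.4). Table 1 lists some cases.

| Examples $M$ | Attempts $K$ | Flips necessary and sufficient |
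|---|---|---|
| $\mathrm{poly}(n)$ | large constant | $\Theta(n)$ |
| $\mathrm{poly}(n)$ | $n^{\Theta(1)}$ | $\Theta(n/\log n)$ |
| $\exp(n^{a})$, $0<a\le 1/4$ | $\exp(n^{a})$ | $\Theta(n^{1-2a}\log n)$ |
| $\mathrm{poly}(n)$ | $\exp(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $\exp(\sqrt n\log n)$ | large constant | $\Theta(\sqrt n)$ |
| $\exp(n^{1/4}\sqrt{\log n})$ | $\exp(n^{1/4}\sqrt{\log n})$ | $\Theta(\sqrt n)$ |

*Table 1: The budget needed to raise the risk from $0.01$ to $0.99$ on every problem.*

**Arbitrary knowledge of the ground truth.** We also consider an adversary who has any $S$ bits of information about $c$, fixed before $x$ is drawn. The bits could describe a substitute model or a list of universal perturbations, or they could record the answers to adaptive queries. For budgets up to $n^{1-\Omega(1)}$, this adversary obeys the same tradeoff with $S$ in place of $M$ (Theorem 4.2).

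**Sources of the techniques.** The learning step is the low-degree algorithm of Linial, Mansour and Nisan [LMN93]. Lemma 3.2 is a hypercube analogue of Hamilton's gradient estimate [Ham93], proved by an entropy argument in the style of [IMR14]. Lemma 3.3 combines it with the weighted $L^2$ method of Gaffney and Davies [Gaf59, Dav93]. For constant $t$, a statement of this kind follows from reverse hypercontractivity [MOR+06]; the attack needs small $t$. The random polynomial is Derrida's $p$-spin model [Der81]. Our advice bound counts possible perturbation maps, as is also done in [GU21].

## 2 Definitions of Adversaries with Limited Access to the Ground Truth

**Notation.** We write the hypercube as $\mathcal X=\{-1,1\}^n$, so that $\langle x,y\rangle=n-2\,\mathsf{HD}(x,y)$, where $\mathsf{HD}$ is Hamming distance. The point $x^i$ is $x$ with coordinate $i$ flipped, and $\mathcal Ball_r(x)$ is the ball of radius $r$ around $x$. Expectations and norms of functions on $\mathcal X$ refer to the uniform distribution $U_n$. For $\mathcal A\subseteq\mathcal X$, we let $\mathsf{vol}(\mathcal A)=|\mathcal A|/2^n$, and $\mathcal A_r$ is the set of points within distance $r$ of $\mathcal A$. The standard normal CDF is $\Phi$.

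The functions $h$ and $c$ map $\mathcal X$ to a fixed finite set of at least two labels. Their error region is $\mathcal E=\{x: h(x)\ne c(x)\}$, and $f$ denotes its indicator. The risk is $\mathsf{Risk}(h,c)=\mathsf{vol}(\mathcal E)$, and the error-region risk of [DMM18] at budget $r$ is $\mathsf{vol}(\mathcal E_r)$. Its smallest possible value is
$$H_n(\mu,r)=\min\{\mathsf{vol}(\mathcal A_r):\mathsf{vol}(\mathcal A)\ge\mu\}.$$
We use two standard consequences of Harper's theorem [Har66]; see [DMM18, Section 4]. For $\mu,\delta\in(0,1)$ and $a>0$,
$$H_n(\mu,r)\ge1-\delta\quad\text{if}\quad r\ge\sqrt{\tfrac n2\ln\tfrac1\mu}+\sqrt{\tfrac n2\ln\tfrac1\delta},\tag{1}$$
$$\lim_{n\to\infty}H_n(\mu,a\sqrt n)=\Phi\big(\Phi^{-1}(\mu)+2a\big).\tag{2}$$

### 2.1 Examples and Advice

**Definition 2.1 (Adversary with examples).** An *$(M,K,r)$-adversary* $A$ is a randomized algorithm that receives a full description of $h$, examples $(z_i,c(z_i))_{i=1}^M$, and a test example $(x,c(x))$. The points $z_1,\dots,z_M,x$ are independent and uniform. It outputs *attempts* $y_1,\dots,y_K\in\mathcal Ball_r(x)$, and it *wins* if some $y_j$ lies in $\mathcal E$. Its winning probability is $\mathsf{Risk}^A(h,c)$. The *guaranteed risk* is
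$$\mathsf{Val}_n(\mu;M,K,r)=\max_A\ \min_{h,c:\ \mathsf{Risk}(h,c)\ge\mu}\mathsf{Risk}^A(h,c).$$

**Definition 2.2 (Adversary with advice).** An *$(S,K,r)$-advice adversary* receives a string of $S$ bits in place of the $M$ examples. The string may be any function of $h$, $c$ and the adversary's coins, but it may not depend on $x$.

### 2.2 Some Aspects of the Models

- **Relation to the isoperimetric bound.** A win requires $x\in\mathcal E_r$, so $\mathsf{Val}_n(\mu;M,K,r)\le H_n(\mu,r)$.
- **Feedback.** Nothing changes if the adversary learns the true label of each attempt before making the next. Until it wins, every such label equals the prediction of $h$.
- **The other two definitions.** The prediction-change and corrupted-instance risks are attained exactly with $M=0$ and $K=1$, by searching the ball. The cost studied here is specific to the error-region definition.

## 3 An Attack from Examples and Attempts

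In this section we show that the isoperimetric bound can be achieved at the price of an additive term in the budget.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\mu\in(0,1)$, $\delta\in(0,\frac12]$, $r_0\ge0$, and $M,K\ge(\mu\delta)^{-C}$. Put*
$$r=r_0+C\ln^2\!\Big(\frac1{\mu\delta}\Big)\cdot\frac{n\ln n}{\ln M\cdot\ln K}+\ln K .$$
*Then $\mathsf{Val}_n(\mu;M,K,r)\ge H_n((1-\delta)\mu,r_0)-\delta$.*

**Example.** The initial risk need not be constant. If $\mu=1/\mathrm{poly}(n)$, then by (1), taking $M=K=\exp(n^{1/4}\ln^{3/2}n)$ raises the risk to $0.99$ with $O(\sqrt{n\log n})$ flips.

### 3.1 Proving Theorem 3.1

A *$t$-noisy copy* of $x$ is obtained by flipping each coordinate independently with probability $p(t)=(1-e^{-2t})/2$. We have $p(t)\le t$, and $p(t)\ge t/2$ when $t\le\frac12$. Let $P_tg(x)$ be the expected value of $g$ at a $t$-noisy copy of $x$. Then
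$$\tfrac{d}{dt}P_tg=LP_tg,\qquad Lg(x)=\sum_{i}\big(g(x^i)-g(x)\big).$$
The characters $\chi_I(x)=\prod_{i\in I}x_i$ satisfy $P_t\chi_I=e^{-2t|I|}\chi_I$.

We first bound how quickly a smoothed function can increase from a point to its neighbors.

**Lemma 3.2.** *Let $g:\mathcal X\to(0,1]$, $0<s\le\frac12$, and $G=P_sg$. For every $x$,*
$$\sum_{i:\ G(x^i)>G(x)}\Big(\sqrt{G(x^i)/G(x)}-1\Big)^2\le\frac2s\ln\frac1{G(x)} .$$

*Proof.* Let $p=p(s)$, let $\pi$ be the law of an $s$-noisy copy of $x$, and let $Q(y)=g(y)\pi(y)/G(x)$. Since $g\le1$, we have $\mathrm{KL}(Q\|\pi)\le\ln(1/G(x))$. Put $q_i=\Pr_{y\gets Q}[y_i\ne x_i]$. As $\pi$ is a product distribution, Fact A.1 gives
$$\sum_i(\sqrt{q_i}-\sqrt p)^2\le\ln\frac1{G(x)} .$$
Moving the center from $x$ to $x^i$ multiplies $\pi(y)$ by $(1-p)/p$ if $y_i\ne x_i$, and by $p/(1-p)$ otherwise. Hence
$$\frac{G(x^i)}{G(x)}=q_i\frac{1-p}{p}+(1-q_i)\frac p{1-p}=1+\frac{q_i-p}{p}\cdot\frac{1-2p}{1-p}.$$
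If this ratio exceeds $1$, it is at most $q_i/p$. The corresponding term of the sum is then at most $(\sqrt{q_i}-\sqrt p)^2/p$. The lemma follows from $p\ge s/2$. ∎

The next lemma is the main step. Start at a random point of $\mathcal E$ and apply noise $t$. From the resulting point, a much smaller noise $s$ usually returns to $\mathcal E$ with probability $\exp(-O(t/s))$, when $\mathcal E$ has constant volume.

**Lemma 3.3 (Returning with less noise).** *Let $f$ be the indicator of any set $\mathcal E\subseteq\mathcal X$. Let $0<s\le\min\{t,\frac12\}$ and $\tau\in(0,1)$, and put $\mathcal B=\{y:P_sf(y)\le\tau\}$. Then*
$$\mathbf E[1_{\mathcal B}\cdot P_tf]\le3\,\tau^{s/(128t)} .$$

*Proof.* Let $\mathcal E'=\{x\in\mathcal E:P_sf(x)\le\sqrt\tau\}$ and $\mathcal E''=\mathcal E\setminus\mathcal E'$. The eigenvalues of $P_s$ are nonnegative and $P_s1=1$, so
$$\mathsf{vol}(\mathcal E')^2\le\mathbf E[1_{\mathcal E'}P_s1_{\mathcal E'}]\le\mathbf E[1_{\mathcal E'}P_sf]\le\sqrt\tau\,\mathsf{vol}(\mathcal E').$$
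Therefore $\mathbf E[1_{\mathcal B}P_t1_{\mathcal E'}]\le\mathsf{vol}(\mathcal E')\le\sqrt\tau$.

To treat $\mathcal E''$, let $G=P_s(\tau+(1-\tau)f)$. Then $\tau\le G\le1$ everywhere, $G\ge\sqrt\tau$ on $\mathcal E''$, and $G\le2\tau$ on $\mathcal B$. Put
$$\Lambda=\ln\tfrac1\tau,\qquad\beta=\frac s{32t},\qquad W=G^{-\beta},\qquad v_u=P_u1_{\mathcal E''},\qquad J(u)=\mathbf E[W^2v_u^2].$$
Writing $v=v_u$ and summing over the edges of the hypercube,
$$J'(u)=2\,\mathbf E[W^2v\,Lv]=-2^{1-n}\sum_{\{x,y\}}\big(W(x)^2v(x)-W(y)^2v(y)\big)\big(v(x)-v(y)\big).$$

Name the endpoints of each edge so that $\rho=G(y)/G(x)\ge1$. With $a=W(x)v(x)$, $b=W(y)v(y)$ and $\lambda=\beta\ln\rho$, the summand equals
$$a^2+b^2-2ab\cosh\lambda=(b-a\cosh\lambda)^2-a^2\sinh^2\lambda\ \ge\ -a^2\sinh^2\lambda .$$
This lower bound involves $v$ only at the endpoint where $G$ is smaller, so the one-sided estimate of Lemma 3.2 will suffice. By convexity and $2\beta\le1$,
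$$\sinh\lambda\le2\beta\sinh(\tfrac12\ln\rho)\le2\beta(\sqrt\rho-1).$$
Grouping the edges by $x$ and applying Lemma 3.2, we get $J'(u)\le(16\beta^2\Lambda/s)\,J(u)$.

Since $J(0)\le\tau^{-\beta}$ and $W^2\ge(2\tau)^{-2\beta}$ on $\mathcal B$,
$$\mathbf E[1_{\mathcal B}v_t^2]\le(2\tau)^{2\beta}J(t)\le2\exp\big(-\beta\Lambda+16\beta^2\Lambda t/s\big)=2\,\tau^{s/(64t)}.$$
By Cauchy–Schwarz, $\mathbf E[1_{\mathcal B}v_t]\le\sqrt2\,\tau^{s/(128t)}$. Adding the contribution $\sqrt\tau$ of $\mathcal E'$ finishes the proof. ∎

Moving $x$ to the nearest point of a target set could send almost all instances into a tiny set, possibly inside $\mathcal B$. We therefore need a form of the isoperimetric bound in which the moved points are spread out.

**Lemma 3.4.** *Let $w:\mathcal X\to[0,1]$, $D>0$ and $r_0\ge0$. There is a randomized map $\mathsf{Move}$, with $\mathsf{Move}(x)\in\mathcal Ball_{r_0}(x)\cup\{\bot\}$, such that for uniform $x$ and every $y\in\mathcal X$,*
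$$\Pr[\mathsf{Move}(x)=y]\le D\,w(y)\,2^{-n}\qquad\text{and}\qquad\Pr[\mathsf{Move}(x)\ne\bot]\ge H_n(\mathbf E w-1/D,\ r_0).$$

*Proof.* Form a network with a source, a sink and two copies of $\mathcal X$. Join the source to each $x$ in the first copy with capacity $2^{-n}$. Join $x$ to each $y\in\mathcal Ball_{r_0}(x)$ in the second copy with infinite capacity. Join each $y$ to the sink with capacity $Dw(y)2^{-n}$. A flow defines a map satisfying the first inequality, and the value of the flow is $\Pr[\mathsf{Move}(x)\ne\bot]$.

Consider a cut of finite capacity, and let $\mathcal A$ be the set of points $y$ of the second copy on the sink's side. Every $x\in\mathcal A_{r_0}$ is also on that side. So the capacity is at least
$$D\cdot\mathbf E[w1_{\mathcal X\setminus\mathcal A}]+\mathsf{vol}(\mathcal A_{r_0}).$$
Either the first term is at least $1$, or $\mathsf{vol}(\mathcal A)\ge\mathbf E[w1_{\mathcal A}]\ge\mathbf Ew-1/D$. In both cases the capacity is at least $H_n(\mathbf Ew-1/D,r_0)$. Now apply the max-flow min-cut theorem. ∎

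*Proof of Theorem 3.1.* Set
$$\eta=\frac{\delta^2\mu}{20},\quad d=\Big\lfloor\frac{\ln M}{2\ln(n+1)}\Big\rfloor,\quad t=\frac{\ln(1/\eta)}{2(d+1)},\quad\tau=K^{-1/2},\quad s=\frac{256\,t\ln(3/\eta)}{\ln K}.$$
Note that $3/\eta\le(\mu\delta)^{-8}$ and $t\le\ln(1/\eta)\ln(n+1)/\ln M$. For large enough $C$, the hypotheses therefore give
$$M\ge\eta^{-4},\qquad s\le t,\qquad r\ge r_0+2sn+\ln(2/\tau).$$
If $s>\frac12$, then $r>n$, and $K$ independent uniform points win with probability at least $1-e^{-\mu K}\ge1-\delta$. So assume $s\le\frac12$. The adversary proceeds as follows.

1. Compute the bits $f(z_i)$ from $h$ and the labels. For $|I|\le d$, let $\tilde f(I)=\frac1M\sum_if(z_i)\chi_I(z_i)$. Let $w$ be the function $\sum_{|I|\le d}e^{-2t|I|}\tilde f(I)\chi_I$, clipped to $[0,1]$.
2. Compute $y=\mathsf{Move}(x)$, using Lemma 3.4 with $D=2/(\delta\mu)$. If $y=\bot$, submit $x$ and stop.
3. Submit $K$ independent $s$-noisy copies of $y$, replacing by $x$ any copy outside $\mathcal Ball_r(x)$.

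**Step 1.** There are at most $(n+1)^d\le\sqrt M$ estimated coefficients. Each is unbiased and has variance at most $1/M$. Clipping cannot increase the distance to $P_tf$. By Parseval's identity, averaging over the examples,
$$\mathbf E\|w-P_tf\|_2^2\le M^{-1/2}+e^{-4t(d+1)}\le2\eta^2,\qquad\text{so}\qquad\mathbf E\|w-P_tf\|_1\le2\eta .$$

**Step 2.** By Markov's inequality, $\|w-P_tf\|_1\le\delta\mu/2$ except with probability $4\eta/(\delta\mu)$. In that case the mean of $w$ is at least $\mu-\delta\mu/2$. Hence
$$\Pr[y\ne\bot]\ge H_n((1-\delta)\mu,r_0)-\frac{4\eta}{\delta\mu}.$$
Let $\mathcal B=\{P_sf\le\tau\}$. By the choice of $s$, Lemma 3.3 gives $\mathbf E[1_{\mathcal B}P_tf]\le\eta$. The first inequality of Lemma 3.4 then gives
$$\Pr[y\in\mathcal B]\le D\big(\eta+\mathbf E\|w-P_tf\|_1\big)\le\frac{6\eta}{\delta\mu}.$$

**Step 3.** The number $N$ of flips in a noisy copy satisfies $\mathbf Ee^N\le e^{2sn}$. So $N$ exceeds $2sn+\ln(2/\tau)$ with probability at most $\tau/2$. If $y\in\mathcal X\setminus\mathcal B$, each copy therefore lies in $\mathcal E\cap\mathcal Ball_r(x)$ with probability at least $\tau/2$. All $K$ copies miss with probability at most $e^{-\sqrt K/2}\le\delta/2$.

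The total loss is at most $10\eta/(\delta\mu)+\delta/2=\delta$. ∎

**Remark 3.5 (Running time).** Only Step 2 is inefficient. If the constant in front of $\sqrt n$ does not matter, Marton's coupling [Mar86] can replace it; compare [BEMN25].

Suppose $\mathbf Ew\ge\mu/2$, and let $\nu$ have density $w/\mathbf Ew$. For $i=1,\dots,n$, let $q_i$ be the $\nu$-probability that coordinate $i$ is $1$ given $y_1,\dots,y_{i-1}$. Choose $y_i$ with this law and with $\Pr[y_i\ne x_i]=|q_i-\frac12|$. Then $y$ has law $\nu$, so the density bound used in Step 2 holds. Pinsker's inequality, Cauchy–Schwarz and the chain rule give $\mathbf E\,\mathsf{HD}(x,y)\le\sqrt{(n/2)\ln(2/\mu)}$. Take $r_0$ to be $1/\delta$ times this bound.

Each $q_i$ is determined by a ratio of averages of $w$ over subcubes given by prefixes. The minimal prefixes with average below $\delta\,\mathbf Ew$ give disjoint subcubes of total $\nu$-mass at most $\delta$. Outside them, sampling estimates every $q_i$ to within $\delta/n$, except with probability $\delta$ in total. Using such estimates changes the output with probability at most $\delta$. The resulting attack runs in time $\mathrm{poly}(n,M,K)$ and wins with probability $1-O(\delta)$.

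## 4 Inherent Bounds on Adversaries without the Ground Truth

We now show that the attack is optimal. The bounds hold for every fixed hypothesis $h$ and place no limit on running time.

**Theorem 4.1 (Examples).** *Fix $\mu\in(0,1)$ and $\delta\in(0,1-\mu)$. There is $\alpha>0$ such that the following holds for all large $n$. Suppose $n\le M\le\exp(n^{3/5})$, $K\ge2$, $1\le r<n$, and*
$$\ln M\cdot\ln K\le\alpha\cdot\frac nr\cdot\ln n .$$
*Then for every $h$ and every $(M,K,r)$-adversary $A$, there is a $c$ with $\mathsf{Risk}(h,c)\ge\mu$ and $\mathsf{Risk}^A(h,c)\le\mu+\delta$.*

**Theorem 4.2 (Advice).** *The same statement holds for $(S,K,r)$-advice adversaries, when $n\le S\le\exp(n^{3/5})$, $K\ge 2$, $1\le r<n$, and*
$$\ln S\cdot\ln K\le\alpha\cdot\frac nr\cdot\ln\frac nr .$$

We first combine these theorems with Theorem 3.1 to obtain our main results. Their proofs are in Section 4.1.

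**Corollary 4.3 (The tradeoff).** *Fix $0<\mu<\mu'<1$. There is a constant $K_0$ such that for all large $n$, all $M\ge n$ and all $K\ge K_0$, the least $r$ with $\mathsf{Val}_n(\mu;M,K,r)\ge\mu'$ is*
$$\Theta\Big(\sqrt n+\frac{n\ln n}{\ln M\cdot\ln K}\Big).$$
*The implied constants depend only on $\mu$ and $\mu'$.*

*Proof.* For the upper bound, apply Theorem 3.1 with $\delta=(1-\mu')/2$ and with $r_0=O(\sqrt n)$ given by (1). Use only $\min\{K,\lfloor e^{\sqrt n}\rfloor\}$ attempts, so that the last term of the budget is at most $\sqrt n$. If attempts were discarded, the middle term is also $O(\sqrt n)$, because $M\ge n$.

For the lower bound, $\mathsf{Val}_n\le H_n$ and (2) give $r=\Omega(\sqrt n)$. This suffices when the second term is at most $\sqrt n$, and in particular when $M>\exp(n^{3/5})$. Otherwise apply Theorem 4.1 with $\delta=(\mu'-\mu)/2$. ∎

**Corollary 4.4 (The threshold).** *Fix $\mu\in(0,1)$ and $a>0$, and let $M=M(n)\ge n$ and $K=K(n)\ge2$.*

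1. *If $\ln M\cdot\ln K=o(\sqrt n\ln n)$, then $\mathsf{Val}_n(\mu;M,K,a\sqrt n)\to\mu$.*
2. *If $\ln M\cdot\ln K=\omega(\sqrt n\ln n)$, $M=n^{\omega(1)}$ and $K\to\infty$, then $\mathsf{Val}_n(\mu;M,K,a\sqrt n)\to\Phi(\Phi^{-1}(\mu)+2a)$.*

*Both statements remain true with $M$ bits of advice in place of $M$ examples.*

*Proof.* Submitting $x$ itself achieves risk at least $\mu$, so the first statement follows from Theorems 4.1 and 4.2.

For the second, put $m=\ln M/\ln n$. The hypotheses say that $m$, $K$ and $m\ln K/\sqrt n$ tend to infinity. This remains true after discarding examples so that $m\le\sqrt n$, and then discarding attempts so that $\ln K\le\sqrt{n/m}$. For fixed $\delta$, Theorem 3.1 now has $r-r_0=o(\sqrt n)$. Use (2) and let $\delta\to0$. The reverse inequality is $\mathsf{Val}_n\le H_n$.

Finally, the attack uses its examples only through the points $z_i$ and the bits $f(z_i)$. An advice adversary can draw the points from its coins and receive the bits as advice. ∎

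**Example.** Let the initial risk be $0.01$ and the budget $2.34\sqrt n$. An adversary with $M+K\le\exp(o(n^{1/4}\sqrt{\ln n}))$ cannot guarantee a risk of even $0.011$. With $M=K=\exp(\omega(n^{1/4}\sqrt{\ln n}))$, it can guarantee $0.99$.

### 4.1 Proving Theorems 4.1 and 4.2

The two proofs use the same random ground truth, with different degrees $k\ge3$. Throughout, $\alpha$ is sufficiently small in terms of $\mu$ and $\delta$. The hypotheses of either theorem imply $r/n\le2\alpha$.

**The random ground truth.** Let $\varphi(x)=(x/\sqrt n)^{\otimes k}$, and let $T\in\mathbb R^{n^k}$ have independent standard normal entries. Put $F(x)=\langle T,\varphi(x)\rangle$. This is a centered Gaussian process with unit variances and covariance
$$\kappa(x,y)=\big(\langle x,y\rangle/n\big)^k .$$
For $y\in\mathcal Ball_r(x)$, Bernoulli's inequality gives
$$\mathrm{Var}\big(F(y)-F(x)\big)=2-2\kappa(x,y)\le\sigma^2,\qquad\text{where }\sigma^2=4kr/n.\tag{3}$$

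Let $\xi=\delta/4$, and choose $\theta$ with $1-\Phi(\theta)=\mu+\xi$. For every $x$, fix a label different from $h(x)$. Let $c_T(x)$ be that label if $F(x)\ge\theta$, and $h(x)$ otherwise. The error region is then $\{F\ge\theta\}$.

The volume of this region has mean $\mu+\xi$. By Fact A.3, its variance is at most $\mathbf E_{x,y}|\kappa(x,y)|\le n^{-1/2}$. So $\mathsf{Risk}(h,c_T)\ge\mu$ with probability $1-o(1)$.

**Reduction to increments.** Let $y_1,\dots,y_K$ be the attempts that $A$ makes when told that the label of $x$ is $h(x)$. These are its actual attempts whenever $F(x)<\theta$. Put $y_0=x$ and
$$\Delta=\max_{0\le j\le K}\big(F(y_j)-F(x)\big)\ge0 .$$
If $A$ wins, then $F(x)\ge\theta-\xi$ or $\Delta>\xi$. The first event has probability at most $\mu+2\xi$. We will prove that, over $T$ and all other randomness,
$$\Pr[\Delta>\xi]\le\xi+o(1).\tag{4}$$
Then $\mathbf E_T\,\mathsf{Risk}^A(h,c_T)\le\mu+3\xi+o(1)$. For large $n$, some $T$ therefore satisfies both $\mathsf{Risk}(h,c_T)\ge\mu$ and $\mathsf{Risk}^A(h,c_T)\le\mu+\delta$.

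*Proof of Theorem 4.1.* Take $k=\lceil26\ln M/\ln n\rceil\le27\ln M/\ln n$, so that $\sigma^2\le108\alpha/\ln K$. Let $\gamma=n^{-1/6}$. By Hoeffding's inequality, all pairwise inner products among $x,z_1,\dots,z_M$ are at most $\gamma n$ in absolute value, except with probability $(M+1)^2\exp(-n^{2/3}/2)=o(1)$. Fix such points, and fix the coins of $A$.

**Every point of the ball is weakly correlated with the examples.** We claim that
$$\sum_{i=1}^M|\kappa(y,z_i)|\le11\alpha\qquad\text{for all }y\in\mathcal Ball_r(x).\tag{5}$$
Put $u_i=\langle y,z_i\rangle/n$. For large $n$ we have $|u_i|\le\gamma+2r/n\le5\alpha$.

If $|I|\le\lceil1/\gamma\rceil$, the Gram matrix of the unit vectors $(z_i/\sqrt n)_{i\in I}$ has absolute row sums at most $2$. Its operator norm is then at most $2$, and so $\sum_{i\in I}u_i^2\le2$. It follows that fewer than $\lceil1/\gamma\rceil$ indices have $|u_i|>2\sqrt\gamma$, and these contribute at most $2(5\alpha)^{k-2}\le10\alpha$ to (5). For large $n$, the remaining indices contribute at most
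$$M(2\sqrt\gamma)^k\le Mn^{-k/13}\le1/M\le\alpha .$$
This proves (5).

**Decomposing the increments.** Let $g=(F(z_i))_{i=1}^M$, with covariance matrix $\Gamma$. The off-diagonal entries of $\Gamma$ are at most $\gamma^k\le M^{-4}$ in absolute value. So the Frobenius norm and the absolute row and column sums of $\Gamma-\mathrm{Id}$ are at most $M^{-3}$.

For $y\in\mathcal Ball_r(x)$, write
$$F(y)-F(x)=\langle a_y,g\rangle+R_y,\qquad a_y=\Gamma^{-1}\big(\kappa(y,z_i)-\kappa(x,z_i)\big)_{i=1}^M .$$
The centered Gaussian family $(R_y)$ is uncorrelated with $g$, and hence independent of it. By (5) and (3),
$$\|a_y\|_1\le44\alpha,\qquad\|a_y\|_2^2+\mathrm{Var}\,R_y\le2\big(a_y^{\top}\Gamma a_y+\mathrm{Var}\,R_y\big)\le2\sigma^2,\tag{6}$$
where the vector norms are unnormalized.

**Conditioning on the labels.** The attempts depend on $T$ only through the bits $1[g_i\ge\theta]$, so $\Delta$ is a function of $g$ and $(R_y)$. By Fact A.3, replacing $g$ with a vector of independent standard normals, still independent of $(R_y)$, changes $\Pr[\Delta>\xi]$ by at most $M^{-3}$. Make this replacement and condition on the bits.

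The attempts are now fixed. The $g_i$ are independent standard normals conditioned on half-lines with endpoint $\theta$. Their means are bounded in absolute value by a constant $C_\theta$, and they are $1$-subgaussian by Fact A.2. By (6), each increment $\langle a_{y_j},g\rangle+R_{y_j}$ has mean at most $44\alpha C_\theta\le\xi/2$ and is $2\sigma^2$-subgaussian. A union bound shows that $\Delta>\xi$ has conditional probability at most
$$K\exp\Big(-\frac{\xi^2}{16\sigma^2}\Big)\le K^{1-\xi^2/(1728\alpha)}\le\xi ,$$
where we used $K\ge2$ and the smallness of $\alpha$. This proves (4). ∎

*Proof of Theorem 4.2.* Take $k=\lceil12\ln S/\ln(n/r)\rceil\le13\ln S/\ln(n/r)$, so that $\sigma^2\le52\alpha/\ln K$. For small $\alpha$ we have $\ln(n/r)\ge13$. Hence $k\le n^{3/5}$, and
$$\sqrt{k/n}+4r/n\le5(r/n)^{1/5}\le(r/n)^{1/6}.$$

Let $y(\cdot)$ be any map with $y(x)\in\mathcal Ball_r(x)$ for all $x$. Then $|\langle y(x),y(x')\rangle|\le|\langle x,x'\rangle|+4r$. For independent uniform $x$ and $x'$, Khintchine's inequality gives $(\mathbf E|\langle x,x'\rangle|^k)^{1/k}\le\sqrt{kn}$. By Minkowski's inequality,
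$$\big\|\mathbf E_x\,\varphi(y(x))\big\|^2=\mathbf E_{x,x'}\Big(\frac{\langle y(x),y(x')\rangle}n\Big)^k\le\Big(\sqrt{\tfrac kn}+\tfrac{4r}n\Big)^k\le\Big(\frac rn\Big)^{k/6}\le S^{-2}.\tag{7}$$

Fix the coins of $A$. Each advice string $b\in\{0,1\}^S$ determines maps $y^b_0,\dots,y^b_K$ that do not depend on $T$, with $y_0^b(x)=x$. Define
$$\Psi_b(T)=\mathbf E_x\max_{0\le j\le K}\big(F(y_j^b(x))-F(x)\big).$$
By (3) and Fact A.2, $\mathbf E_T\Psi_b\le\sigma\sqrt{2\ln(K+1)}\le15\sqrt\alpha$.

The function $\Psi_b$ is the maximum, over all choices of an index $j(x)$ for each $x$, of the linear functions
$$T\mapsto\big\langle T,\ \mathbf E_x\,\varphi(y^b_{j(x)}(x))-\mathbf E_x\,\varphi(x)\big\rangle .$$
By (7), it is $(2/S)$-Lipschitz, and hence $(4/S^2)$-subgaussian. The advice may depend on $T$ but not on $x$. Applying Fact A.2 to the $2^S$ strings gives
$$\mathbf E\,\Delta\le\mathbf E_T\max_b\Psi_b\le15\sqrt\alpha+\frac2S\sqrt{2S\ln2}\le15\sqrt\alpha+\frac3{\sqrt n}.$$
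If $15\sqrt\alpha\le\xi^2$, then (4) follows from Markov's inequality. ∎

## 5 Conclusions

Isoperimetry places a misclassified point within $O(\sqrt n)$ flips of most instances. We determined what it costs to find such a point without adaptive access to the ground truth. The cost depends on the product $\log M\cdot\log K$, and polynomial resources leave the adversary with a nearly linear budget. At budget $\Theta(\sqrt n)$, even adaptive queries face the same threshold if they are made before the test instance is known. The polynomial-time attacks of [MM19, EMM20] therefore depend on querying the ground truth after seeing $x$.

Several questions remain open. Our bounds match for constant initial risk, but we do not know whether the factor $\ln^2(1/\mu)$ in Theorem 3.1 is optimal. With polynomial advice and polynomially many attempts, we place the budget only between $\Omega(n\log\log n/\log^2n)$ and $O(n/\log n)$. It would also be interesting to find the tradeoff for a fixed number of rounds of queries made after $x$ is revealed.

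## Appendix A: Some Useful Facts

The following facts are standard; see [BLM13] for background.

**Fact A.1 (Relative entropy).** If $\pi$ is a product distribution, then $\mathrm{KL}(Q\|\pi)\ge\sum_i\mathrm{KL}(Q_i\|\pi_i)$, where $Q_i$ and $\pi_i$ are the marginals. For any two distributions on a finite set, $\mathrm{KL}(Q\|\pi)\ge\sum_y(\sqrt{Q(y)}-\sqrt{\pi(y)})^2$. The second bound follows by applying $-\ln u\ge1-u$ to $u=\sqrt{\pi(y)/Q(y)}$.

**Fact A.2 (Subgaussian variables).** Call $X$ *$v$-subgaussian* if $\mathbf Ee^{\lambda(X-\mathbf EX)}\le e^{\lambda^2v/2}$ for all real $\lambda$. Then $\Pr[X\ge\mathbf EX+u]\le e^{-u^2/(2v)}$ for $u\ge0$, and the parameters add under independent sums. Moreover:

1. If $X_1,\dots,X_N$ are $v$-subgaussian, not necessarily independent, then $\mathbf E\max_jX_j\le\max_j\mathbf EX_j+\sqrt{2v\ln N}$.
2. An $\ell$-Lipschitz function of a standard Gaussian vector is $\ell^2$-subgaussian.
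3. A standard normal conditioned on a half-line is $1$-subgaussian. Indeed, the second derivative of its log-moment generating function at $\lambda$ is the variance of $N(\lambda,1)$ conditioned on that half-line, which is at most $1$.

**Fact A.3 (Nearly independent Gaussians).**

1. If $X$ and $Y$ are jointly normal, standard, and have correlation $\rho$, then $|\mathrm{Cov}(1[X\ge\theta],1[Y\ge\theta])|\le|\rho|$. This follows by expanding the indicator in Hermite polynomials.
2. If $\|\Gamma-\mathrm{Id}\|_F\le\frac12$, the total variation distance between $N(0,\Gamma)$ and $N(0,\mathrm{Id})$ is at most $\|\Gamma-\mathrm{Id}\|_F$. To see this, let $\lambda_i$ be the eigenvalues of $\Gamma-\mathrm{Id}$. The relative entropy is $\frac12\sum_i(\lambda_i-\ln(1+\lambda_i))\le\frac12\sum_i\lambda_i^2$, and Pinsker's inequality applies.
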